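# Two-person discrete teams with nonnegative concave rewards have approximation threshold $1-1/N+N^{-3/2+o(1)}$ under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete team decision problem with two decision makers, equally spaced scalar actions, and nonnegative rewards that are jointly concave in the actions. Cogill and Lall showed that this problem is NP-hard and gave an algorithm whose ratio tends to $1/2$. Let $N$ be the size of the smaller action set. For large $N$, we give a randomized polynomial-time algorithm with expected ratio $1-1/N+\Omega(N^{-3/2}(\log N)^{-5/2})$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that the ratio $1-1/N+250N^{-3/2}$ cannot be achieved. Under these assumptions, the optimal ratio is thus determined up to a polylogarithmic factor in its second-order term.

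**Key words.** team theory, concave rewards, hardness of approximation, semidefinite programming

**AMS subject classifications.** 93A14, 68Q17, 68W25, 90C22

## 1. Introduction

In a team, several decision makers share one reward but act on different observations. If their actions are real numbers and the reward is concave, finding the best policy is a convex problem. Often, however, an actuator has only finitely many settings. The convex problem is then only a relaxation, and one would like to know how much reward an efficient design method must give up.

Team problems were introduced by Marschak [12], and the theory for smooth concave rewards is due to Radner [15]. Tsitsiklis and Athans [19] proved that the problem with finite action sets is NP-hard. De Waal and van Schuppen [5] looked for a discrete substitute for concavity. Cogill and Lall [3] then considered two decision makers whose nonnegative reward is the restriction of a concave function to a grid. They called this problem TDP-M, proved it NP-hard, and obtained the ratio $1/2-1/(2\max\{|U_1|,|U_2|\})$, where $U_1,U_2$ are the action sets.

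We know of no later publication that improves this ratio for large action sets or gives an explicit upper bound on it. Quantized policies are known to be asymptotically optimal in broad classes of teams [17]. Algorithms for general two-variable constraint problems on $N$ values guarantee ratios of order $(\log N)/N$ [11]. Under the Unique Games Conjecture [9], semidefinite programming is optimal for every fixed constraint language [16], but that theorem does not give the value of the ratio. Planar convex constraints are closed under the coordinatewise median, so the robust algorithms of Dalmau et al. [4] apply to them. The exponent in their general guarantee deteriorates with the number of actions, however.

This paper determines how far the ratio of [3] can be improved. Write $N=\min\{|U_1|,|U_2|\}$. Shrinking a continuous optimum slightly and rounding it gives the ratio $1-1/(N-1)$. This is elementary, and the same shrinking is familiar from convex optimization (see, e.g., [6]). Our two results, both for sufficiently large $N$, concern what lies beyond it.

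- Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has ratio $1-1/N+250N^{-3/2}$ (Theorem 2.2). So the loss of the elementary method is asymptotically optimal, including its constant, already for two decision makers.
- Unconditionally, a randomized polynomial-time algorithm has ratio $1-1/N+\Omega(N^{-3/2}(\log N)^{-5/2})$ (Theorem 4.6). So the exponent $3/2$ in the upper bound cannot be increased.

In particular, the smaller action set governs the optimal ratio, whatever the size of the larger. A proof of the Unique Games Conjecture has been announced [14]. We keep the conjecture as an explicit hypothesis.

Two techniques are borrowed. The hardness proof uses thresholding and repeated removal of partial cuts, as in Trevisan [18] and Agarwal et al. [1]. The algorithm perturbs semidefinite biases by small correlated noise, as Charikar, Makarychev, and Makarychev [2] do for 2-SAT.

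Section 2 states the problem and proves the hardness result. Section 3 describes the algorithm, and section 4 proves its approximation ratio.

## 2. Problem formulation and complexity

Decision maker $k\in\{1,2\}$ sees an observation $y_k$ and picks one of $N_k\ge2$ equally spaced actions. We rescale these to $U_k=\{0,1/(N_k-1),\dots,1\}$ and put $N=\min\{N_1,N_2\}$.

**TDP-M.** *The input consists of finite sets $Y_1,Y_2$ and a table $c:Y_1\times Y_2\times U_1\times U_2\to\mathbb Q_+$. Each function $c(y_1,y_2,\cdot,\cdot)$ agrees on $U_1\times U_2$ with a concave function on $[0,1]^2$. The task is to choose rules $\gamma_k:Y_k\to U_k$ maximizing*
$$J(\gamma_1,\gamma_2)=\sum_{y_1,y_2}c(y_1,y_2,\gamma_1(y_1),\gamma_2(y_2)).$$

These are the rewards called multimodular in [3, Definition 4.1]. The original notion of Hajek [8] is narrower, and we make no hardness claim for it.

Let $J^*$ be the optimal reward. A randomized algorithm has *ratio* $\alpha$ if $\mathbb EJ\ge\alpha J^*$ on every instance. Our hardness result applies to each fixed pair $N_1,N_2$ with $N$ large. Our algorithm is polynomial in the size of the table even when $N_1,N_2$ vary.

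We use the following result of Khot, Kindler, Mossel, and O'Donnell [10], which relies on [13]. The edge weights of a graph are normalized to sum to one.

**Theorem 2.1** ([10, 13]). *Assume the Unique Games Conjecture. For $0<\varepsilon_0<1/2$ and $\tau>0$, it is NP-hard to distinguish graphs in which some cut leaves weight at most $\varepsilon_0+\tau$ uncut from graphs in which every cut leaves at least $\frac2\pi\arcsin\sqrt{\varepsilon_0}-\tau$ uncut.*

Taking $\varepsilon_0=0.9\varepsilon$ shows that it is hard to distinguish minimum uncut weight at most $\varepsilon$ from minimum uncut weight greater than $\sqrt\varepsilon/2$, for each small $\varepsilon>0$. We also use the algorithm of Goemans and Williamson [7]. If some cut leaves a fraction $t$ of the weight uncut, it leaves at most $\sqrt t$ uncut in expectation.

In the reduction, most of the reward is earned by matching a half-integer target. A loss of about $1/N$ can be avoided only if the other decision maker moves the target, which requires a move across its whole action range. A small additional reward makes such moves costly unless they describe a good cut.

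**Theorem 2.2.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all $N_1,N_2$ with $N$ sufficiently large, no randomized polynomial-time algorithm for TDP-M has ratio $1-1/N+250N^{-3/2}$.*

*Proof.* We may take $N_2=N$. Put
$$n=N+1,\qquad w=\frac{100}{\lfloor\sqrt n\rfloor},\qquad \alpha_0=1-\frac1n+\frac{2w}n .$$
For large $N$ we have $\alpha_0<1-1/N+250N^{-3/2}<1$. Suppose an algorithm has the stated ratio. Each run then achieves $J\ge\alpha_0J^*$ with probability at least a positive constant depending on $N$. By repetition, we may assume that all the calls below achieve this.

*The instance.* Take a graph with edge weights $\omega_e$ summing to one, and orient its edges arbitrarily. Let $d_i$ be half the weighted degree of vertex $i$, so that $\sum_i d_i=1$.

Decision maker 1 observes a vertex $i$, and we rescale its action to $x_i\in[-1,1]$. Decision maker 2 observes either a vertex or an edge. At a vertex $i$, we rescale its action to $b_i\in\{0,\dots,N-1\}$. At an edge $e$, we rescale its action to $y_e\in[-1,1]$. Let $m$ be the odd number in $\{N-1,N\}$. The nonzero rewards are as follows, where $e=(i,j)$.

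| Observations | Reward |
|---|---|
| $(i,i)$ | $d_i\,(1-\lvert 2b_i-m-x_i\rvert/n)$ |
| $(i,e)$ | $w\omega_e\,(1/2-\lvert x_i-y_e\rvert/4)$ |
| $(j,e)$ | $w\omega_e\,(1/2-\lvert x_j+y_e\rvert/4)$ |

All are concave and nonnegative. Define
$$A(x)=\sum_i d_i|x_i|,\qquad B(x)=\sum_{e=(i,j)}\omega_e|x_i+x_j|.$$
Since $2b_i-m$ is odd, $|2b_i-m-x_i|\ge1-|x_i|$. Hence every policy satisfies
$$J\le1+w-\frac{1-A(x)}n-\frac w4B(x).\tag{2.1}$$

*Finding a partial cut.* Suppose a cut $x\in\{-1,1\}^{Y_1}$ leaves weight at most $1/n$ uncut. Playing $b_i=(m+x_i)/2$ and $y_{(i,j)}=x_i$ shows that $J^*\ge1+w-w/(2n)$. The algorithm therefore returns a policy with
$$J\ge\alpha_0(1+w)-\frac w{2n}\ge1+w-\frac1n+\frac w{2n}.$$
By (2.1), its vector $x$ satisfies $B(x)<\rho A(x)$, where $\rho=4/(wn)\le1/(25\sqrt n)$.

Choose $t$ uniformly in $[0,1]$ and set $s_i=\operatorname{sign}(x_i)\mathbf 1\{|x_i|>t\}$. Then $\mathbb EA(s)=A(x)$ and $\mathbb EB(s)=B(x)$. Trying all thresholds finds an $s$ with $B(s)<\rho A(s)$.

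Let $S\ne\emptyset$ be the support of $s$. The weight of the edges meeting $S$ is at least $A(s)$. Each such edge that does not join opposite signs contributes at least its weight to $B(s)$. Thus fixing the signs on $S$ cuts all but a fraction $\rho$ of the weight meeting $S$, however the other vertices are assigned.

*Completing the cut.* Let $\varepsilon=1/(25n)$, and suppose a graph has a cut leaving at most $\varepsilon$ uncut. As long as the remaining edges have weight at least $1/25$, that cut leaves at most a fraction $1/n$ of their weight uncut. We can therefore renormalize, find $S$ as above, and delete it. These steps together lose weight at most $\rho\le\sqrt\varepsilon/5$.

When the remaining weight is $r<1/25$, apply the Goemans–Williamson algorithm. It loses at most $\sqrt{r\varepsilon}\le\sqrt\varepsilon/5$ in expectation, and at most $\sqrt\varepsilon/4$ with high probability after repetition. The resulting cut leaves less than $\sqrt\varepsilon/2$ uncut. Testing whether the procedure produces such a cut solves the gap problem of Theorem 2.1 in randomized polynomial time. ∎

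## 3. An approximation algorithm

Put $\delta=1/(N-1)$ and $L=\ln(1/\delta)$. From now on $N$ is sufficiently large, and all constants in $O(\cdot)$ are absolute. We use the following observation repeatedly.

**Lemma 3.1.** *Let $g\ge0$ be concave on $[0,1]^2$, let $p\in[0,1]^2$, and let $0\le t\le1$. If $z_k\in(1-t)p_k+[0,t]$ for $k=1,2$, then $g(z)\ge(1-t)g(p)$.*

*Proof.* We have $z=(1-t)p+tq$ for some $q\in[0,1]^2$, and $g(q)\ge0$. ∎

If one action set has spacing less than $\delta^2$, replace it by a subset containing $0$ and $1$ whose gaps lie between $\delta^2$ and $4\delta^2$. By Lemma 3.1 with $t=4\delta^2$, this retains a fraction $1-4\delta^2$ of the optimum. We may thus assume that both action sets contain $0$ and $1$ and have all gaps in $[\delta^2,\delta]$.

Let $I$ be the disjoint union of $Y_1$ and $Y_2$, and let $U(i)$ be the action set available at $i\in I$. A policy is a vector $z\in\prod_iU(i)$. For $e=(i,j)\in Y_1\times Y_2$, write $z_e=(z_i,z_j)$ and $c_e=c(i,j,\cdot,\cdot)$.

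Let $g_e$ be the least concave majorant of $c_e$ on $[0,1]^2$. It is nonnegative and polyhedral, and it agrees with $c_e$ on the grid. Define
$$F(z)=\sum_eg_e(z_e),\qquad V=\max_{[0,1]^I}F,\qquad G_e=\max g_e .$$
Then $F=J$ on policies, and $V\ge J^*$. Lemma 3.1 gives $g_e(\frac12,\frac12)\ge G_e/2$, so
$$\sum_eG_e\le2V.\tag{3.1}$$

A maximizer $x$ of $F$ can be found by linear programming, and we fix one. The algorithm combines three roundings.

**Contraction.** Choose any action $z_i\in(1-\delta)x_i+[0,\delta]$ for each $i$. By Lemma 3.1,
$$F(z)\ge(1-\delta)V.\tag{3.2}$$

**Rounding along a segment.** Given a second point $\xi\in[0,1]^I$, put $\Delta=\xi-x$ and $x(t)=x+t\delta\Delta$ for $t\in[0,1]$. The interval $(1-\delta)x_i(t)+[0,\delta]$ moves monotonically with $t$, through a distance less than $\delta$. We can choose an action $z_i(t)$ in it that changes at most once. Indeed, start with the action in the initial interval that is furthest in the direction of motion. If it leaves the interval, switch to the next action, which then remains inside. The rounding returns $z(t)$ for a uniform $t\in[0,1]$.

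Its gain over contraction is measured by
$$W(\xi)=\sum_{e=(i,j)}w_e,\qquad w_e=|g_e(\xi_e)-g_e(x_e)|+G_e\min\{|\Delta_i|,|\Delta_j|\}.$$

**Lemma 3.2.** *Rounding along the segment to $\xi$ has expected reward at least*
$$(1-\delta)\Big[V-\frac\delta2\big(V-F(\xi)\big)+\frac\delta{12}W(\xi)\Big].$$

*Proof.* Fix $e=(i,j)$. By concavity, $g_e(x_e(t))$ is at least the affine function
$$f(t)=g_e(x_e)+t\delta\big(g_e(\xi_e)-g_e(x_e)\big).$$
The pair $z_e(t)$ is constant on each of at most three intervals partitioning $[0,1]$. Consider one of them, with length $\tau$, midpoint $\bar t$, and value $z$. On its closure,
$$z=(1-\delta)x_e(t)+\delta q(t),\qquad q(t)\in[0,1]^2.$$
Applying concavity at the endpoint where $f$ is larger gives
$$g_e(z)\ge(1-\delta)\big[f(\bar t)+\tfrac12\delta\tau\,|g_e(\xi_e)-g_e(x_e)|\big].$$

The coordinates of $q$ move at speeds $(1-\delta)|\Delta_i|$ and $(1-\delta)|\Delta_j|$. Hence $q(\bar t)\in[s,1-s]^2$, where $s=\frac12(1-\delta)\tau\min\{|\Delta_i|,|\Delta_j|\}$. Lemma 3.1, with contraction parameter $1-s$, gives $g_e(q(\bar t))\ge sG_e$. Therefore
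$$g_e(z)\ge(1-\delta)\big[f(\bar t)+\tfrac12\delta\tau\, G_e\min\{|\Delta_i|,|\Delta_j|\}\big].$$

Averaging the two bounds yields $g_e(z)\ge(1-\delta)[f(\bar t)+\delta\tau w_e/4]$. Multiply by $\tau$ and sum over the intervals, using $\sum\tau f(\bar t)=f(1/2)$ and $\sum\tau^2\ge1/3$. Summing over $e$ completes the proof. ∎

**Semidefinite rounding.** Solve the standard relaxation, which has a unit vector $v_0$ and vectors $v_{i,u}$ for $u\in U(i)$. The constraints are
$$\sum_uv_{i,u}=v_0,\qquad \langle v_{i,u},v_{i,u'}\rangle=0\ \ (u\ne u'),\qquad \mu_{(i,j)}(u,u'):=\langle v_{i,u},v_{j,u'}\rangle\ge0 .$$
Each $\mu_e$ is a probability distribution with marginals $\mu_i(u)=\|v_{i,u}\|^2$. The objective is to maximize $\sum_e\mathbb E_{\mu_e}c_e$, and its optimal value is at least $J^*$. As is customary, we treat the semidefinite solution and Gaussian sampling as exact.

A *ray* at $i$ is a set of the form $\{u\in U(i):u\ge t\}$ or $\{u\in U(i):u\le t\}$, with $t\in\mathbb R$. To a ray $\sigma$ we associate the unit vector $v_\sigma=\sum_{u\in\sigma}v_{i,u}-\sum_{u\notin\sigma}v_{i,u}$.

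Fix a parameter $0<\eta\le\delta^{1/3}$. Let $R_i$ be the intersection of all rays with $\mu_i(\sigma)>1/2+\eta$. Any two such rays meet, so $R_i$ is nonempty. Define
$$D_i=\max R_i-\min R_i,\qquad k_i=\Big\lfloor\log_2\frac1{\max\{D_i,\delta\}}\Big\rfloor,\qquad\lambda=8\eta^2L,\qquad\lambda_i=2(k_i+1)\lambda .$$
Note that $\lambda_i=O(\eta^2L^2)$, so $\lambda_i\le\eta/4$.

Let $T=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Draw one standard Gaussian vector $\omega$, and give each ray at $i$ the score
$$\Gamma(\sigma)=2\mu_i(\sigma)-1+\eta T(\langle\omega,v_\sigma\rangle).$$
Each score is uniform on an interval of length $2\eta$, and complementary rays have opposite scores.

Call $\sigma$ *selected* if $\Gamma(\sigma)>\lambda_i$, and let $B_i$ be the intersection of the selected rays at $i$. Every ray of measure greater than $1/2+\eta$ is selected, so $B_i\subseteq R_i$. Let $Z_i$ be an action of $B_i$ nearest to $1/2$, or any action of $R_i$ if $B_i$ is empty. We denote this random policy by $Z(\eta)$.

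Finally, define
$$\xi(\eta)=sZ'+(1-s)Z'',$$
where $Z',Z''$ are copies of $Z(8\eta)$, the number $s$ is uniform in $[0,1]$, and all three are independent.

**Algorithm 3.3.** *Put $\eta_r=8^r\sqrt{\delta/L}$. Compute the following policies and return the best.*

1. *The contraction of $x$.*
2. *The rounding along the segment to $\xi(\eta_r)$, for $r=0,1,2$.*
3. *The policy $Z(\eta_0)$.*

## 4. Approximation ratio of the algorithm

Informally, step 2 gains about $W/N$ over contraction. If $W$ is small and the two relaxations differ by $\theta$, then step 3 loses only about $\sqrt{W\theta}$ in total. The worst case is $W\approx N^{-1/2}$ and $\theta\approx N^{-3/2}$. This section makes that argument precise.

We first separate the linear part of the rewards. Linear programming duality gives affine functions
$$\ell_e(u)=g_e(x_e)+a_e\cdot(u-x_e)\ge g_e(u)$$
such that $x$ also maximizes $\sum_e\ell_e(z_e)$ on the cube. Write $a_e=(a_{e,i},a_{e,j})$, and set
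$$h_e=\ell_e-g_e,\qquad b_i(u)=-(u-x_i)\sum_{e\ni i}a_{e,i}.$$
The functions $h_e$ are convex, the functions $b_i$ are affine, and all are nonnegative. Moreover,
$$V-F(z)=\sum_eh_e(z_e)+\sum_ib_i(z_i).\tag{4.1}$$
Let $\theta_e=\mathbb E_{\mu_e}h_e$. The difference between $V$ and the semidefinite value is
$$\theta=\sum_e\theta_e+\sum_i\mathbb E_{\mu_i}b_i\le V-J^*.\tag{4.2}$$

Put $\bar a_{e,i}=a_{e,i}$ if $x_i\le1/2$, and $\bar a_{e,i}=-a_{e,i}$ otherwise. Move coordinate $i$ of $x$ to the more distant endpoint of $[0,1]$. Since $\ell_e\ge0$ and $b_i\ge0$ there, we obtain
$$\bar a_{e,i}\ge-2G_e,\qquad\sum_{e\ni i}\bar a_{e,i}\le0.\tag{4.3}$$
It follows that $\sum_{e\ni i}|a_{e,i}|\le4\sum_{e\ni i}G_e$. With (3.1), this gives
$$\sum_e\max h_e\le\sum_{e=(i,j)}\big(G_e+|a_{e,i}|+|a_{e,j}|\big)\le18V.\tag{4.4}$$

Now fix $\eta$ and $e=(i,j)$. Let $\mathcal A_e$ be the event that
$$|\langle\omega,v_\sigma+v_{\sigma'}\rangle|\le4\sqrt L\,\|v_\sigma+v_{\sigma'}\|$$
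for all rays $\sigma,\sigma'$, each at $i$ or at $j$. There are at most $36\delta^{-4}$ pairs, and each fails with probability at most $2\delta^8$. Thus $\Pr(\mathcal A_e)\ge1-\delta^3$.

On $\mathcal A_e$, define a rectangle $P_e$ containing $Z_e$. Its side at $i$ is $\operatorname{conv}B_i$ if $k_i\ge k_j$, and $\{Z_i\}$ otherwise. Its side at $j$ is defined symmetrically. A *quadrant* is the product of a ray at $i$ and a ray at $j$.

**Lemma 4.1.** *On $\mathcal A_e$, the sets $B_i,B_j$ are nonempty. For every quadrant $Q$,*
$$\Pr(\mathcal A_e\text{ holds and all corners of }P_e\text{ lie in }Q)\le2\mu_e(Q)/\eta .$$

*Proof.* Regard two rays $\sigma,\sigma'$ as events under $\mu_e$. Let $m$ be the probability that both occur and $m'$ the probability that neither does. Then $\|v_\sigma+v_{\sigma'}\|^2=4(m+m')$. Since $T$ is odd and 1-Lipschitz, on $\mathcal A_e$ we have
$$\Gamma(\sigma)+\Gamma(\sigma')\le2(m-m')+8\eta\sqrt{L(m+m')}\le4m+\lambda.\tag{4.5}$$
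Thus two selected rays at the same observation cannot be disjoint, and $B_i,B_j$ are nonempty.

A ray $\sigma$ containing $B_i$ contains a selected ray. Applying (4.5) to that ray and the complement of $\sigma$ shows that $\Gamma(\sigma)>\lambda_i-\lambda$.

Now suppose that $Q=\sigma\times\sigma'$ contains the corners of $P_e$, and assume by symmetry that $k_i\ge k_j$. Then $\Gamma(\sigma)>\lambda_i-\lambda$. If $k_j=k_i$, then also $\Gamma(\sigma')>\lambda_j-\lambda$. If $k_j<k_i$, the complement of $\sigma'$ is not selected, because $Z_j\in\sigma'$, and so $\Gamma(\sigma')\ge-\lambda_j$.

In both cases $\Gamma(\sigma')\ge2\lambda-\lambda_i$. By (4.5),
$$\lambda_i-\lambda<\Gamma(\sigma)\le\lambda_i-\lambda+4\mu_e(Q).$$
The result follows because $\Gamma(\sigma)$ has density at most $1/(2\eta)$. ∎

We next pass from quadrants to convex functions, losing only logarithmic factors.

**Lemma 4.2.** $\ \mathbb E\big[\mathbf 1_{\mathcal A_e}\min_{P_e}h_e\big]\le192L^2\theta_e/\eta+\delta^3\max h_e$.

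*Proof.* Write $h=h_e$ and fix $s>0$. If $\min_{P_e}h>2s$, then the convex set $\{h\le2s\}$ is empty or is strictly separated from $P_e$ by a line. So there is a closed axis-parallel orthant, with apex at a corner $z$ of $P_e$, that contains $P_e$ and misses this set.

There are four orientations, which are treated alike. Suppose the orthant is $\{u\ge z\}$, and put
$$H(u)=\min\{h(u'):u\le u'\le(1,1)\}.$$
This function is convex and nondecreasing, $0\le H\le h$, and $H(z)>2s$.

We cover the grid points where $H>2s$ by a deterministic family of quadrants. Start with $t_0=0$. Given $t_r$, let $y_r$ be the largest action with $H(t_r,y_r)\le s$, and let
$$Q_r=\{u:\ u_1\ge t_r,\ u_2>y_r\}.$$
If no such $y_r$ exists, put $Q_r=\{u:u_1\ge t_r\}$ and stop. Otherwise let $t_{r+1}$ be the least action with $H(t_{r+1},y_r)>2s$, and stop if there is none. The $t_r$ increase strictly. Every grid point $u$ with $H(u)>2s$ lies in $Q_r$ for the last $r$ with $t_r\le u_1$. Also, $H>s$ at every grid point of every $Q_r$.

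We count the quadrants containing a grid point $u$. If $u\in Q_r$ and $t_{r+1}<u_1$, convexity along the line at height $y_r$ gives
$$H(u)\ge H(u_1,y_r)\ge s\,\frac{u_1-t_r}{t_{r+1}-t_r}.$$
Hence $u_1-t_{r+1}\le(1-s/H(u))(u_1-t_r)$. Positive differences of actions lie in $[\delta^2,1]$, so this happens at most $2LH(u)/s$ times. At most two other indices have $u\in Q_r$. Thus $u$ lies in at most $4Lh(u)/s$ quadrants, and $\sum_r\mu_e(Q_r)\le4L\theta_e/s$.

The quadrant $Q_r$ containing $z$ contains all corners of $P_e$. Lemma 4.1, summed over the four orientations, now gives
$$\Pr\big(\mathcal A_e,\ \min\nolimits_{P_e}h>t\big)\le\frac{64L\theta_e}{\eta t}\qquad(t=2s).$$
Integrate from $t=\delta^3\max h$ to $t=\max h$, and bound the probability by one for smaller $t$. ∎

Define the expected loss of semidefinite rounding and a measure of its spread by
$$\Lambda(\eta)=V-\mathbb EF(Z(\eta)),\qquad S(\eta)=\sum_{e=(i,j)}\Big(|a_{e,i}|D_i+|a_{e,j}|D_j+G_e\min\{D_i,D_j\}\Big).$$

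**Lemma 4.3.** $\ \Lambda(\eta)=O\big(L^2\theta/\eta+\eta L^2(S(\eta)+\delta V)+\delta^3V\big)$.

*Proof.* Let $l_i=\max B_i-\min B_i$, with $l_i=0$ if $B_i$ is empty. Two consecutive actions of $R_i$ both lie in $B_i$ only if a ray separating them has $|\Gamma|\le\lambda_i$. This has probability at most $\lambda_i/\eta$. Summing over the gaps gives
$$\mathbb El_i=O(\eta L^2D_i).\tag{4.6}$$

On $\mathcal A_e$, let $p$ minimize $h_e$ on $P_e$. If $Z_i>p_i$, then the action preceding $Z_i$ belongs to $B_i$. Since $Z_i$ is nearest to $1/2$, this forces $p_i<Z_i\le(1+\delta)/2\le2/3$. Similarly, $Z_i<p_i$ forces $p_i\ge1/3$. Lemma 3.1 therefore applies with $t=\min\{1,3\|Z_e-p\|_\infty\}$, and we obtain
$$h_e(Z_e)\le h_e(p)+|a_{e,i}|l_i+|a_{e,j}|l_j+3G_e\|Z_e-p\|_\infty .$$

The side of $P_e$ at $i$ has positive length only if $k_i\ge k_j$, in which case $D_i\le2(\min\{D_i,D_j\}+\delta)$. The same holds at $j$. By (4.6),
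$$\mathbb E\big[\mathbf 1_{\mathcal A_e}\|Z_e-p\|_\infty\big]=O\big(\eta L^2(\min\{D_i,D_j\}+\delta)\big).$$
The complement of $\mathcal A_e$ contributes at most $\delta^3\max h_e$ to $\mathbb Eh_e(Z_e)$.

Finally, $Z_i\in R_i$, so both rays starting at $Z_i$ have measure at least $1/2-\eta\ge1/3$. On one of them, $b_i\ge b_i(Z_i)$. Hence $b_i(Z_i)\le3\mathbb E_{\mu_i}b_i$. Sum these estimates using (4.1), (4.2), Lemma 4.2, (3.1), and (4.4). ∎

It remains to bound the spread by the gain available in Lemma 3.2. The difficulty is that the two terms of $a_e\cdot\Delta_e$ may cancel. The next lemma shows that, summed over all $e$, this costs only a logarithmic factor.

**Lemma 4.4.** *For $\xi\in[0,1]^I$, put $d_i=|\xi_i-x_i|$. Then*
$$\sum_{e=(i,j)}\big(|a_{e,i}|d_i+|a_{e,j}|d_j\big)=O(L)\,\big(W(\xi)+V-F(\xi)+\delta V\big).$$

*Proof.* Let $\Delta=\xi-x$, and set
$$\rho_e=|a_e\cdot\Delta_e|+4G_e(\min\{d_i,d_j\}+\delta).$$
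Since $a_e\cdot\Delta_e=g_e(\xi_e)-g_e(x_e)+h_e(\xi_e)$, equations (4.1) and (3.1) give
$$\sum_e\rho_e\le4W(\xi)+V-F(\xi)+8\delta V.\tag{4.7}$$

Put $n_i=1+\log_2(1/\max\{d_i,\delta\})$. Then $1\le n_i\le n:=1+\log_2(1/\delta)$. Let $p_e^+$ and $p_e^-$ be the sums of the positive and negative parts, respectively, of the two numbers $\bar a_{e,i}d_i$ and $\bar a_{e,j}d_j$. We claim that
$$p_e^-\le p_e^++2\rho_e,\qquad n_i\bar a_{e,i}d_i+n_j\bar a_{e,j}d_j\ge p_e^+-2n\rho_e.\tag{4.8}$$

Assume by symmetry that $d_j\le d_i$. By (4.3), $\bar a_{e,j}d_j\ge-\rho_e$. If also $\bar a_{e,i}d_i\ge-\rho_e$, then $p_e^-\le2\rho_e$ and both claims hold.

Otherwise, (4.3) gives $2G_ed_i>\rho_e$. Hence $d_i>2(d_j+\delta)$ and $n_j\ge n_i+1$. We also have
$$\rho_e<|a_{e,i}|d_i\le|a_e\cdot\Delta_e|+|a_{e,j}|d_j .$$
This forces $\bar a_{e,j}>0$, since otherwise $|a_{e,j}|\le2G_e$ and the right side is at most $\rho_e$. Thus $p_e^+=|a_{e,j}|d_j$ and $p_e^-=|a_{e,i}|d_i\le p_e^++\rho_e$. Consequently $n_jp_e^+-n_ip_e^-\ge p_e^+-n\rho_e$, which proves (4.8).

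Sum the second inequality of (4.8) over $e$. The left side becomes $\sum_in_id_i\sum_{e\ni i}\bar a_{e,i}$, which is nonpositive by (4.3). So $\sum_ep_e^+\le2n\sum_e\rho_e$, and
$$\sum_e(p_e^++p_e^-)\le(4n+2)\sum_e\rho_e .$$
Now apply (4.7). ∎

**Lemma 4.5.** *If $8\eta\le\delta^{1/3}$, then $S(\eta)=O(L)\big(\mathbb EW(\xi(\eta))+\Lambda(8\eta)+\delta V\big)$.*

*Proof.* Here $R_i$ and $D_i$ refer to the parameter $\eta$. The ray $\{u\ge\max R_i\}$ has measure at least $1/2-\eta$. In the rounding with parameter $8\eta$, its score is at least $-2\eta+8\eta T$, and the selection threshold is at most $2\eta$. It is therefore selected whenever $T>1/2$, which has probability $1/4$.

By Lemma 4.1, it follows that $Z'_i\ge\max R_i$ with probability at least $1/4-\delta^3\ge1/5$. The same bound holds for $Z'_i\le\min R_i$. One of these two events implies $|Z'_i-x_i|\ge D_i/2$.

Fix $e=(i,j)$. By independence, with probability at least $1/25$ we have both
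$$|Z'_i-x_i|\ge D_i/2\qquad\text{and}\qquad|Z''_j-x_j|\ge D_j/2 .$$
Condition on such $Z',Z''$. The difference $\xi_i-x_i$ is affine in $s$ and has magnitude at least $D_i/2$ at one endpoint. If its magnitude is ever less than $D_i/20$, its slope has magnitude at least $9D_i/20$. So $d_i=|\xi_i-x_i|<D_i/20$ for a set of $s$ of measure at most $2/9$. The same holds at $j$. Therefore
$$\Pr(d_i\ge D_i/20\text{ and }d_j\ge D_j/20)\ge\frac1{25}\cdot\frac59=\frac1{45}.$$
This gives
$$S(\eta)\le900\,\mathbb E\sum_{e=(i,j)}\big(|a_{e,i}|d_i+|a_{e,j}|d_j+G_e\min\{d_i,d_j\}\big).$$
The last terms sum to at most $W(\xi)$, and Lemma 4.4 bounds the others. By concavity of $F$,
$$\mathbb E\big[V-F(\xi(\eta))\big]\le\Lambda(8\eta),\tag{4.9}$$
which completes the proof. ∎

**Theorem 4.6.** *There is an absolute constant $\kappa>0$ such that, for all $N_1,N_2$ with $N$ sufficiently large, Algorithm 3.3 has ratio at least*
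$$1-\frac1N+\frac{\kappa}{N^{3/2}(\ln N)^{5/2}} .$$

*Proof.* There is nothing to prove if $V=0$, so scale the rewards to make $V=1$. Let $\beta=\kappa_0\delta^{3/2}L^{-5/2}$, with $\kappa_0\in(0,1)$ to be chosen. Suppose that every candidate in the algorithm has expected reward less than $(1-\delta+\beta)J^*$.

For step 1, this and (3.2) imply $1-J^*\le2\beta$. Hence $\theta\le2\beta$ by (4.2). For step 2, Lemma 3.2 and (4.9) imply
$$\mathbb EW(\xi(\eta_r))\le6\Lambda(\eta_{r+1})+24\beta/\delta,\qquad r=0,1,2 .$$
Substituting these bounds in Lemmas 4.3 and 4.5 gives
$$\Lambda(\eta_r)=O\Big(\frac{L^2\beta}{\eta_r}+\frac{\eta_rL^3\beta}\delta+\eta_rL^3\delta+\delta^3+\eta_rL^3\Lambda(\eta_{r+1})\Big).$$
Since $\eta_r=8^r\sqrt{\delta/L}$, there is an absolute constant $C>1$ such that
$$\Lambda(\eta_r)\le C\kappa_0\delta+o(\delta)+C\delta^{1/2}L^{5/2}\Lambda(\eta_{r+1}),\qquad r=0,1,2 .$$
Rewards are nonnegative, so $\Lambda(\eta_3)\le1$. Applying the recursion three times yields $\Lambda(\eta_0)\le C\kappa_0\delta+o(\delta)$.

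Choose $\kappa_0=1/(4C)$. For large $N$, step 3 then has expected reward at least $1-\delta/2\ge(1-\delta+\beta)J^*$, a contradiction. So the best candidate has expected reward at least $(1-\delta+\beta)J^*$.

The initial thinning of an action set costs a factor $1-4\delta^2$, and $\delta=1/N+O(N^{-2})$. Both errors are $o(\beta)$, so $\kappa=\kappa_0/2$ suffices. ∎

## 5. Conclusions

We have bounded the best ratio $\alpha(N_1,N_2)$ that randomized polynomial-time algorithms can achieve for the two-person problem TDP-M of Cogill and Lall. For sufficiently large $N=\min\{N_1,N_2\}$,
$$\frac{\kappa}{N^{3/2}(\ln N)^{5/2}}\ \le\ \alpha(N_1,N_2)-\Big(1-\frac1N\Big)\ \le\ \frac{250}{N^{3/2}} .$$
The lower bound is unconditional. The upper bound assumes the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We have not determined the logarithmic factor or the optimal ratio for small action sets. The proof of Lemma 4.2 uses planar geometry, so it also leaves open whether the exponent $3/2$ persists for three decision makers.
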